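# Wasserstein Dissipation from Vanishing Fisher-Rao Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Mielke regularize gradient flows in the geometry of the maximum mean discrepancy (MMD) by adding $\lambda$ times the Fisher-Rao dissipation. We ask whether the added dissipation disappears as $\lambda\to0$. In general it does not. The distances converge to the MMD, but the flows converge to an obstacle system with memory. For analytic kernels, such as the Gaussian kernel on the torus, we prove that the Fisher-Rao term converges to a Wasserstein-type kinetic energy whose ground metric is the Hessian of the memory variable. This holds in every dimension, for nonconvex energies, and without sparsity or nondegeneracy assumptions on the solution. For Matérn kernels of order $s$, the dissipation defect vanishes for all data if and only if $s\le 3/2$. We also characterize the kernels for which potential energies always produce the MMD flow. In an explicit example, the defect asymptotically accounts for all the dissipation and turns exponential energy decay into decay of order $t^{-2}$.

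## 1 Introduction

The gradient flow of an energy $F$ in the MMD geometry is formally
$$\dot\mu=-\mathcal K^{-1}\frac{\delta F}{\delta\mu}[\mu],$$
where $\mathcal K$ is the integral operator of a kernel. This equation inverts a compact operator and need not preserve positivity. Zhu and Mielke [21, §4.3] add $\lambda$ times the Fisher-Rao (Hellinger) dissipation potential and obtain the reaction equation
$$\dot\mu=\mu r,\qquad r=-(\mathcal K_\mu+\lambda\,\mathrm{Id})^{-1}\frac{\delta F}{\delta\mu}[\mu].\tag{1.1}$$
Its energy balance is
$$-\frac{d}{dt}F(\mu_t)=\underbrace{\|\mathcal K\dot\mu_t\|_{\mathcal H}^2}_{\text{MMD}}+\underbrace{\lambda\int r_t^2\,d\mu_t}_{\text{Fisher-Rao}}.\tag{1.2}$$
They note that the associated distance formally tends to the MMD. For a different family, the kernel ridge approximation of the Fisher-Rao flow, they prove a convergence theorem as $\lambda\to0$ [21, §5.2]. They do not study the corresponding limit of the dynamics (1.1). Our question is the following.

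> *Does the last term in (1.2) vanish as $\lambda\to0$? If it does not, what geometry does it leave behind?*

**Memory.** The function $u^\lambda_t=\lambda\log(d\mu^\lambda_t/d\mu_0)$ has a limit $u_t\le0$, and the limiting measure lives on $\{u_t=0\}$. Thus $u_t$ records how strongly each empty location has been suppressed. The MMD flow constrained to nonnegative measures has no such variable.

**Transport from pure reaction.** As a heuristic, consider a Gaussian bump of mass $m$ and covariance $\lambda A^{-1}$ that moves with velocity $v$. Its squared Fisher-Rao speed is $m\,v\cdot Av/\lambda$, which cancels the factor $\lambda$ in (1.2). Our main result, Theorem 4.1, shows that for analytic kernels a transport cost of this form is the whole limit:
$$\lambda\,|r^\lambda_t|^2\,d\mu^\lambda_t\,dt\ \rightharpoonup\ v_t\cdot(-\nabla^2u_t)\,v_t\ d\mu_t\,dt.\tag{1.3}$$
The support of $\mu_t$ may be singular, its components may split or merge, and the Hessian may degenerate. We handle these cases with a Bertini-type inequality for merely Lipschitz curves of analytic functions (Lemma 4.2).

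**The role of the kernel.** For the Matérn kernel with Fourier coefficients $(1+|n|^2)^{-s}$, $s>d/2$, Theorems 3.2 and 5.3 give three regimes. The periodized Laplace kernel has $s=(d+1)/2$ and passes through all three.

| Order | Limit is the MMD flow for all potential energies and data | No dissipation defect for all energies and data | Laplace kernel |
|---|---|---|---|
| $s\le1$ | yes | yes | $d=1$ |
| $1<s\le3/2$ | no | yes | $d=2$ |
| $s>3/2$ | no | no | $d\ge3$ |

The obstacle system is a form of lazy projection [17, 14], and the formula for $v_t$ is familiar from adaptive dynamics under concavity assumptions [6, 13]. Our contributions are the dissipation limit (1.3), which needs no such assumptions, and the classification of kernels. Appendix A gives a detailed comparison.

**Organization of the paper.** Section 2 fixes the setting. Section 3 identifies the limiting dynamics, Section 4 contains the main theorem, and Section 5 gives the example and the threshold $3/2$. The longer proofs are in Section 6.

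**Notation.** We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure $dx$. The finite nonnegative measures are denoted by $\mathcal M^+$. Unmarked norms and inner products are those of the reproducing kernel Hilbert space (RKHS) $\mathcal H$. Inequalities between functions are pointwise. We write $A^\dagger$ for the Moore-Penrose inverse.

## 2 Preliminaries

### 2.1 Kernels and energies

Let $k(x)=\sum_{n\in\mathbb Z^d}k_ne^{in\cdot x}$, where $k_n=k_{-n}>0$ and $\sum_n|n|^{2\alpha}k_n<\infty$ for some $\alpha\in(0,1]$. The RKHS of $k(x-y)$ has norm $\|w\|^2=\sum_n|\hat w_n|^2/k_n$. It contains the trigonometric polynomials and embeds in the $\alpha$-Hölder functions. Put $\mathcal K\mu=k*\mu$ and $\mathcal K_\mu r=\mathcal K(r\mu)$. Then
$$\langle w,\mathcal K\mu\rangle=\int w\,d\mu,\qquad \mathrm{MMD}(\mu,\nu)=\|\mathcal K\mu-\mathcal K\nu\|,\qquad \mu(\mathbb T^d)\le k_0^{-1/2}\|\mathcal K\mu\|.$$
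In particular, MMD convergence in $\mathcal M^+$ implies weak convergence.

The cone $\mathcal K\mathcal M^+$ is closed, and its polar is $\{u\in\mathcal H:u\le0\}$. Let $P_0$ and $U_0$ be the metric projections onto these two cones. By Moreau's decomposition, $y=P_0y+U_0y$ is the unique way to write $y\in\mathcal H$ as
$$y=\mathcal K\mu+u,\qquad \mu\in\mathcal M^+,\quad u\le0,\quad \int u\,d\mu=0.\tag{2.1}$$

We call $k$ *analytic* if $k_n\le Ce^{-c|n|}$ for some $c>0$. In that case $\mathcal H$ consists of real-analytic functions and embeds compactly in every $C^m$.

Throughout the paper we assume:

- $F(\mu)=E(\mathcal K\mu)$, where $E\in C^1(\mathcal H)$ has a Lipschitz gradient. We write $\xi[\mu]=\nabla E(\mathcal K\mu)$ for the first variation.
- $\mu_0=\rho_0\,dx$, where $\rho_0$ is continuous and positive.

Examples are the *potential energies* $\int V d\mu$ with $V\in\mathcal H$, and the sparse deconvolution energies $\frac12\|\mathcal K\mu-g\|^2+c\,\mu(\mathbb T^d)$ with $g\in\mathcal H$.

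### 2.2 The two gradient flows

A *solution of (1.1)* is a curve $\mu^\lambda_t=e^{u^\lambda_t/\lambda}\mu_0$ with $u^\lambda\in C^1([0,\infty);C(\mathbb T^d))$ and $u_0^\lambda=0$, such that $r^\lambda=\dot u^\lambda/\lambda$ satisfies $(\mathcal K_{\mu^\lambda}+\lambda)r^\lambda=-\xi[\mu^\lambda]$.

The *MMD gradient flow* on $\mathcal M^+$ is the curve $\nu_t$, with $\nu_0=\mu_0$ and $\mathcal K\nu_t$ locally Lipschitz, that satisfies
$$\frac{d}{dt}\mathcal K\nu_t+n_t=-\xi[\nu_t],\qquad n_t\le0,\qquad \int n_t\,d\nu_t=0\quad\text{for a.e. }t.\tag{2.2}$$
Here $n_t\in\mathcal H$ lies in the normal cone of the positivity constraint. This curve exists and is unique by the theory of Lipschitz perturbations of maximal monotone operators [4].

**Remark 2.1 (The distances converge).** Along the segment $(1-\tau)\mu+\tau\nu$, the squared Fisher-Rao speed is at most $\mu(\mathbb T^d)/(1-\tau)+\nu(\mathbb T^d)/\tau$. Hence the length distance $\mathsf d_\lambda$ of the metric in (1.2) satisfies
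$$0\le \mathsf d_\lambda(\mu,\nu)-\mathrm{MMD}(\mu,\nu)\le2\sqrt\lambda\,\big(\mu(\mathbb T^d)^{1/2}+\nu(\mathbb T^d)^{1/2}\big).$$

### 2.3 Two facts from analytic geometry

We use the following results from [12].

*Curve selection.* Let $g$ be real-analytic and let $p$ lie in the closure of $S=\{g>0\}$. Then there is an analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=p$ and $\gamma((0,1))\subset S$.

*Łojasiewicz's gradient inequality.* Let $G$ be real-analytic near $a$, with $G(a)=0$. Then $|G|^\vartheta\le C|\nabla G|$ near $a$, for some $C$ and some $\vartheta\in(0,1)$.

## 3 The vanishing-regularization limit

### 3.1 An obstacle system with memory

Equation (1.1) says that $\frac{d}{dt}(\mathcal K\mu^\lambda+u^\lambda)=-\xi[\mu^\lambda]$. This suggests the limit system
$$\mathcal K\mu_t+u_t=\mathcal K\mu_0-\int_0^t\xi[\mu_\tau]\,d\tau,\qquad \mu_t\in\mathcal M^+,\quad u_t\le0,\quad\int u_t\,d\mu_t=0.\tag{3.1}$$
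We write $z_t=\mathcal K\mu_t$ and $z_t^\lambda=\mathcal K\mu_t^\lambda$.

**Proposition 3.1 (Limit system and dissipation defect).**

1. Equation (1.1) has a unique solution for every $\lambda>0$. System (3.1) has a unique solution with $(z,u)$ continuous in $\mathcal H\times\mathcal H$. On every interval $[0,T]$, the curves $z^\lambda,u^\lambda,z,u$ are Lipschitz in $\mathcal H$, uniformly in $\lambda$.
2. For $0<\lambda\le\frac12$,
$$\sup_{t\le T}\big(\|z^\lambda_t-z_t\|+\|u^\lambda_t-u_t\|\big)\le C_T\sqrt{\lambda\log(1/\lambda)}.$$
3. For a.e. $t$,
$$-\frac{d}{dt}F(\mu_t)=\|\dot z_t\|^2+\mathcal D_t,\qquad \mathcal D_t:=\langle\dot u_t,\dot z_t\rangle\ge0.\tag{3.2}$$
4. The curve $\mu$ is the MMD gradient flow if and only if $t\mapsto u_t(x)$ is nonincreasing for every $x$.

We call $\mathcal D$ the *dissipation defect*. A time $t>0$ is *regular* if $u$, and hence $z$, is differentiable in $\mathcal H$ at $t$. Almost every time is regular. The *contact set* $Z_t=\{u_t=0\}$ contains the support of $\mu_t$. Since $u\le0$,
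$$\dot u_t=0\ \text{ on }Z_t\quad\text{at every regular time.}\tag{3.3}$$

### 3.2 When the limit is the MMD flow

**Theorem 3.2 (Kernels without memory effects).** The following are equivalent.

(a) For every potential energy and every $\mu_0$, the limit $\mu$ is the MMD gradient flow.

(b) For every $w\in\mathcal H$, one has $|w|\in\mathcal H$ and $\|\,|w|\,\|\le\|w\|$.

For $k_n=(1+|n|^2)^{-s}$ with $s>d/2$, these conditions hold if and only if $s\le1$.

## 4 Wasserstein dissipation for analytic kernels

### 4.1 The limit of the Fisher-Rao term

In this section $k$ is analytic. On $Z_t$ we have $\nabla u_t=0$, and the matrix $A_t:=-\nabla^2u_t$ is positive semidefinite. At regular times, define
$$v_t:=A_t^\dagger\nabla\dot u_t\ \text{ on }Z_t,\qquad \mathcal I_t:=\{w\in\mathcal H:\ |w|\le C(|u_t|+|\nabla u_t|)\text{ for some }C\}.$$
If $Z_t$ consists of nondegenerate maxima, $\mathcal I_t$ is the space of all $w\in\mathcal H$ that vanish on $Z_t$. Such test functions ignore reaction on $Z_t$ and detect only motion.

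**Theorem 4.1 (Fisher-Rao dissipation becomes Wasserstein dissipation).** Let $k$ be analytic.

1. At all but countably many regular times, $\dot u_t\in\mathcal I_t$, the field $v_t$ is bounded, and $A_tv_t=\nabla\dot u_t$ on $Z_t$. At these times the continuity equation
$$\langle w,\dot z_t\rangle=\int\nabla w\cdot v_t\,d\mu_t\qquad\text{for all }w\in\mathcal I_t\tag{4.1}$$
holds, and
$$\mathcal D_t=\int v_t\cdot A_tv_t\,d\mu_t.\tag{4.2}$$
2. For every $T>0$, we have $\dot z^\lambda\to\dot z$ strongly in $L^2(0,T;\mathcal H)$. For every $\psi\in C([0,T]\times\mathbb T^d)$,
$$\lim_{\lambda\to0}\ \lambda\int_0^T\!\!\int\psi\,|r^\lambda_t|^2\,d\mu^\lambda_t\,dt=\int_0^T\!\!\int\psi\ v_t\cdot A_tv_t\,d\mu_t\,dt.\tag{4.3}$$

Thus the two terms in (1.2) converge separately, and the defect comes entirely from the term with the vanishing coefficient. Proposition 5.1 shows that, for every analytic kernel, the defect is nonzero for suitable data.

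The following lemma replaces all nondegeneracy assumptions. It requires no analyticity in time.

**Lemma 4.2 (Bertini inequality along a curve).** Let $k$ be analytic, and let $t\mapsto u_t$ be any curve in $\mathcal H$. For all but countably many of its differentiability times $t$, there is $C_t<\infty$ such that
$$|\dot u_t|\le C_t\big(|u_t|+|\nabla u_t|\big)\quad\text{on }\mathbb T^d.$$

### 4.2 The Rayleigh principle of the limit

**Corollary 4.3 (Effective dissipation potential).** At the times in Theorem 4.1(1), the pair $(\dot z_t,v_t)$ minimizes
$$\langle\xi[\mu_t],\sigma\rangle+\frac12\|\sigma\|^2+\frac12\int b\cdot A_tb\,d\mu_t$$
over all $\sigma\in\mathcal H$ and bounded Borel vector fields $b$ such that $\langle w,\sigma\rangle=\int\nabla w\cdot b\,d\mu_t$ for all $w\in\mathcal I_t$. The minimizing $\sigma$ is unique.

*Proof.* The pair is admissible by (4.1). We have $\xi[\mu_t]=-\dot z_t-\dot u_t$, and the constraint with $w=\dot u_t$ gives $\langle\dot u_t,\sigma\rangle=\int b\cdot A_tv_t\,d\mu_t$. Up to an additive constant, the objective therefore equals
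$$\frac12\|\sigma-\dot z_t\|^2+\frac12\int(b-v_t)\cdot A_t(b-v_t)\,d\mu_t.\qquad\blacksquare$$

Reaction on the contact set costs only its MMD norm. Motion of the contact set costs, in addition, a Benamou-Brenier kinetic energy with ground metric $A_t$.

## 5 Kernel smoothness and the defect

### 5.1 An explicit solution

Write $x=(x_1,x')$, and set
$$\bar k(x_1)=\sum_{j\in\mathbb Z}k_{je_1}e^{ijx_1},\qquad\kappa_0=\sum_jk_{je_1},\qquad\kappa_2=\sum_jj^2k_{je_1},\qquad\beta=\tfrac12k_{e_1}.$$

**Proposition 5.1 (Loss of exponential decay).** Suppose $\kappa_2<\infty$. Let $F(\mu)=\int(1-\cos x_1)\,d\mu$ and $\rho_0=1+\frac12\sin x_1$. Put
$$R_t=\sqrt{t^2+\beta^2},\qquad\theta_t=\arctan(\beta/t),\qquad m_t=(k_0+R_t-t)/\kappa_0.$$
Whenever $R_t>\kappa_2m_t$, and hence for all large $t$,
$$\mu_t=m_t\,\delta_{\theta_t}\otimes dx',\qquad \mathcal D_t=m_t(R_t-\kappa_2m_t)\,\dot\theta_t^2>0.$$
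As $t\to\infty$,
$$F(\mu_t)\sim\frac{k_0\beta^2}{2\kappa_0}\,t^{-2},\qquad\mathcal D_t\sim\frac{k_0\beta^2}{\kappa_0}\,t^{-3},\qquad\|\dot z_t\|^2=O(t^{-4}).$$
The MMD gradient flow with the same data satisfies $F(\nu_t)\le e^{-ct}$ for some $c>0$.

**Remark 5.2 (The measure alone does not determine the future).** Fix $t$ with $R_t>\kappa_2m_t$. Replace $\rho_0$ by $c_1+\frac{c_2}2\sin x_1$, where $c_2\ne1$ is close to $1$ and $c_1=1+(1-c_2)(R_t-t)/k_0$. The same formulas hold with $(k_0,\beta)$ replaced by $(c_1k_0,c_2\beta)$. The new curve reaches the same measure $\mu_t$ at time $c_2t$, but with velocity $\dot\theta_t/c_2$. Hence no semiflow on $\mathcal M^+$ describes all the limit curves of this energy.

### 5.2 The threshold $s=3/2$

**Theorem 5.3 (Sharp smoothness threshold).** Let $k_n\asymp(1+|n|^2)^{-s}$ with $s>d/2$. Then $\mathcal D_t=0$ for a.e. $t$, for all $F$ and $\mu_0$, if and only if $s\le3/2$.

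The case $s\le3/2$, including the endpoint, rests on an estimate of a function near its own zero set.

**Lemma 5.4 (Smallness near the zero set).** Let $d/2<s\le3/2$ and $w\in H^s(\mathbb T^d)$. For an integer $J\ge1$, put $\varepsilon=2^{-J}$ and let $Z^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $\{w=0\}$. Then
$$\|w\|_{L^2(Z^\varepsilon)}\le C_{d,s}\,\sqrt J\,\varepsilon^s\,\|w\|_{H^s}.$$

## 6 Further proofs

### Proof of Proposition 3.1

*Part 1.* The functional $\Psi_\lambda(u)=\lambda\int e^{u/\lambda}d\mu_0$ is smooth and convex on $\mathcal H$, with gradient $\mathcal K(e^{u/\lambda}\mu_0)$. Its proximal map $U_\lambda=(\mathrm{Id}+\nabla\Psi_\lambda)^{-1}$ is defined on all of $\mathcal H$ and is $C^1$ by the inverse function theorem. Both $U_\lambda$ and $P_\lambda=\mathrm{Id}-U_\lambda$ are $1$-Lipschitz, as are $U_0$ and $P_0$. For every $\lambda\ge0$, the equation
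$$\dot y^\lambda=-\nabla E(P_\lambda y^\lambda),\qquad y^\lambda_0=\mathcal K\mu_0\tag{6.1}$$
therefore has a unique global solution.

For $\lambda=0$, (6.1) is equivalent to (3.1), by (2.1). For $\lambda>0$, the curve $u^\lambda=U_\lambda y^\lambda$ solves (1.1). Conversely, for any solution of (1.1), the curve $z^\lambda+u^\lambda$ solves (6.1). Since $P_\lambda\mathcal K\mu_0=\mathcal K\mu_0$ for all $\lambda\ge0$, Grönwall's lemma gives the uniform Lipschitz bounds.

*Part 2.* Let $y$ range over a bounded subset of $\mathcal H$. Write $p=U_\lambda y$, $q=U_0y$, $\omega_\lambda=e^{p/\lambda}\mu_0$ and $P_0y=\mathcal K\omega$. The norm of $p$ and the masses of $\omega_\lambda$ and $\omega$ are bounded uniformly in $\lambda$. We have $p-q=\mathcal K(\omega-\omega_\lambda)$, $\int q\,d\omega=0$, $q\le0$ and $-pe^{p/\lambda}\le\lambda$. Therefore
$$\|p-q\|^2=\int(p-q)\,d(\omega-\omega_\lambda)\le\omega(\mathbb T^d)\max p_++\lambda\mu_0(\mathbb T^d).$$
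By Hölder continuity, $p\ge\max p-C\lambda$ on a ball of radius $\lambda^{1/\alpha}$. Hence
$$C\ge\omega_\lambda(\mathbb T^d)\ge c\,\lambda^{d/\alpha}e^{\max p/\lambda},$$
so $\max p\le C\lambda\log(1/\lambda)$. It follows that
$$\|P_\lambda y-P_0y\|=\|U_\lambda y-U_0y\|\le C\sqrt{\lambda\log(1/\lambda)}.$$
Grönwall's lemma applied to (6.1) gives the claim.

*Part 3.* The identity is the chain rule, since $\dot z+\dot u=-\xi[\mu]$. The sign follows from
$$\langle u_{t+h}-u_t,z_{t+h}-z_t\rangle=-\int u_{t+h}\,d\mu_t-\int u_t\,d\mu_{t+h}\ge0.$$

*Part 4.* If $\nu=\mu$, the first equation in (2.2) forces $n_t=\dot u_t$. The condition $\int n_t\,d\mu_t=0$ holds by (3.3). The only remaining condition is $\dot u_t\le0$ for a.e. $t$. ∎

### Proof of Theorem 3.2

We show that (a) and (b) are both equivalent to
$$U_0(y+\mathcal K\nu)\ge U_0y\qquad\text{for all }y\in\mathcal H,\ \nu\in\mathcal M^+.\tag{6.2}$$
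For a potential energy, (3.1) gives $u_t=U_0(\mathcal K\mu_0-tV)$.

*(6.2) implies (a).* By homogeneity, $u_t/t=U_0(\mathcal K\mu_0/t-V)$. This is nonincreasing in $t$ and nonpositive, so $u_t$ is nonincreasing. Apply Proposition 3.1(4).

*(a) implies (6.2).* Let $\nu$ have a continuous positive density, and let $0<t<1$. Choose $\mu_0=\nu/(1-t)$ and $V=\mathcal K\mu_0-y$. Then $u_t\ge u_1$ reads $U_0(ty+\mathcal K\nu)\ge U_0y$. Let $t\to1$, and then approximate a general $\nu$ in MMD.

*(b) implies (6.2).* Write $P_0y=\mathcal K\omega$ and $P_0(y+\mathcal K\nu)=\mathcal K\omega'$. Set
$$w=U_0y-U_0(y+\mathcal K\nu)=\mathcal K(\omega'-\omega-\nu).$$
By (2.1), $w\le0$ on the support of $\omega'$. By (b), $w_\pm\in\mathcal H$ and $\langle w_+,w_-\rangle\le0$. Hence
$$\|w_+\|^2\le\langle w_+,w\rangle\le\int w_+\,d\omega'=0.$$

*(6.2) implies (b).* Let $S$ be a nonempty finite set and let $x\notin S$. Let $\omega$ be the signed measure on $S$ for which $\mathcal K\omega$ is the orthogonal projection of $\mathcal K\delta_x$ onto the span of $\{\mathcal K\delta_a:a\in S\}$. Choose a measure $\eta\ge0$ on $S$ with $\eta+\omega\ge0$, and a trigonometric polynomial $q\le0$ with zero set $S$.

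For $y=\mathcal K\eta+Nq$ with $N>0$, we have $U_0y=Nq$. Write $P_0(y+\mathcal K\delta_x)=\mathcal K\nu_N$. Then (6.2) gives $\mathcal K\nu_N\le\mathcal K(\eta+\delta_x)$. The measure $\nu_N$ minimizes
$$\tfrac12\|\mathcal K(\nu-\eta-\delta_x)\|^2+N\int|q|\,d\nu$$
over $\mathcal M^+$. Comparison with $\eta+\omega$ shows that the $\nu_N$ have bounded mass. It also shows that every weak limit point as $N\to\infty$ is supported in $S$ and is at least as close to $\eta+\delta_x$ as $\eta+\omega$ is. Every limit point therefore equals $\eta+\omega$, and so $\mathcal K\delta_x-\mathcal K\omega\ge0$.

Take another point $\tilde x\notin S$, and let $G_X$ be the Gram matrix of $X=S\cup\{x,\tilde x\}$. The number $(\mathcal K\delta_x-\mathcal K\omega)(\tilde x)\ge0$ is the off-diagonal entry of the $2\times2$ Schur complement of $G_S$ in $G_X$. Inverting this complement gives $(G_X^{-1})_{x\tilde x}\le0$. Thus $G_X^{-1}$ has nonpositive off-diagonal entries for every finite set $X$ with at least three points, and
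$$|w|_X^\top G_X^{-1}|w|_X\le w_X^\top G_X^{-1}w_X\le\|w\|^2.$$
A function $g$ belongs to $\mathcal H$ exactly when $\sup_Xg_X^\top G_X^{-1}g_X$ is finite, and the supremum is then $\|g\|^2$. This proves (b).

*Matérn kernels.* By the first Beurling-Deny criterion [18, Theorem XIII.50], (b) holds if and only if the semigroup $e^{-t(1-\Delta)^s}$ preserves positivity. For $s\le1$ it does, by subordination. Conversely, positivity makes $\phi(j)=(1+j^2)^s-1$ a negative definite function on $\mathbb Z$. Then $\sqrt\phi$ is subadditive, so $\phi(j)\le j^2\phi(1)$. This forces $s\le1$. ∎

### Proof of Lemma 4.2

Call a differentiability time *bad* if the inequality fails for every constant.

**(A) A bad time is detected by a finite jet.** For $m\ge0$, $g\in\mathcal H$ and $a=(a_0,\dots,a_m)\in(\mathbb R^d)^{m+1}$, put
$$J_mg(a)=\frac1{m!}\,\frac{d^m}{d\tau^m}\Big|_{\tau=0}g(a_0+a_1\tau+\dots+a_m\tau^m).$$
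The function $J_mg$ is real-analytic. The linear map $g\mapsto J_mg$ is bounded from $\mathcal H$ to $C^1(B)$ for every ball $B$. Moreover, $\nabla_{a_j}J_mg(a)$ is the coefficient of $\tau^{m-j}$ in $\nabla g(a_0+\dots+a_m\tau^m)$.

Let $t$ be bad. By compactness of $\mathbb T^d$, the set
$$\{(x,\epsilon)\in\mathbb R^d\times\mathbb R:\ u_t(x)^2+|\nabla u_t(x)|^2<\epsilon\,\dot u_t(x)^2\}$$
has a point $(x_0,0)$ in its closure. Curve selection gives an analytic arc $(\gamma(\tau),\epsilon(\tau))$ that starts at $(x_0,0)$ and lies in this set for $\tau>0$.

In particular, $\dot u_t\circ\gamma$ is not identically zero. Let $m\ge0$ be its order of vanishing at $0$. Since $\epsilon(0)=0$, the analytic functions $u_t\circ\gamma$ and $\nabla u_t\circ\gamma$ are $o(\tau^m)$, and hence $O(\tau^{m+1})$. Let $a$ consist of the Taylor coefficients of $\gamma$ up to order $m$. Then
$$J_mu_t(a)=0,\qquad\nabla J_mu_t(a)=0,\qquad J_m\dot u_t(a)\ne0.\tag{6.3}$$

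**(B) Bad times are countable.** Suppose they are not. Then uncountably many of them share the same $m$. Choose one $a$ as in (6.3) for each of these times. An uncountable subset of a Euclidean space contains one of its accumulation points. So there are chosen pairs $(t_n,a^n)$ converging to a chosen pair $(t,a)$, with $h_n=t_n-t\ne0$.

Put $G=J_mu_t$. Insert $u_{t_n}=u_t+h_n\dot u_t+o(h_n)$ into the first two equations of (6.3) at $(t_n,a^n)$. This gives
$$G(a^n)=-h_n\big(J_m\dot u_t(a)+o(1)\big),\qquad\nabla G(a^n)=O(h_n).$$
Since $J_m\dot u_t(a)\ne0$, Łojasiewicz's inequality at $a$ yields $|h_n|^\vartheta\le C|h_n|$ with $\vartheta<1$. This is impossible as $h_n\to0$. ∎

### Proof of Theorem 4.1

In steps (A) and (B), fix a regular time $t$ at which the inequality of Lemma 4.2 holds. Then $\dot u_t\in\mathcal I_t$. We drop the index $t$ from $u,\dot u,A,v$.

**(A) The velocity.** Let $x\in Z_t$ and $e\in\mathbb R^d$. Apply Lemma 4.2 at $x+\tau e$, divide by $|\tau|$, and let $\tau\to0$. We obtain
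$$|\nabla\dot u(x)\cdot e|\le C_t|A(x)e|.$$
Hence $\nabla\dot u(x)$ is orthogonal to $\ker A(x)$, so $A(x)v(x)=\nabla\dot u(x)$. Choosing $e$ with $A(x)e=v(x)$ gives $|v(x)|\le C_t$.

**(B) The continuity equation.** Let $w\in\mathcal I_t$. We first claim that
$$h_n\downarrow0,\quad x_n\in Z_{t+h_n},\quad x_n\to x\quad\Longrightarrow\quad x\in Z_t\ \text{ and }\ \frac{w(x_n)}{h_n}\to\nabla w(x)\cdot v(x).\tag{6.4}$$
No rate of convergence of $x_n$ is assumed.

We have $u_{t+h}=u+h\dot u+o(h)$ in $C^1$, and both $u_{t+h_n}$ and its gradient vanish at $x_n$. Thus $x\in Z_t$. By (3.3) and step (A),
$$u(x_n)=o(h_n),\qquad\nabla u(x_n)=-h_nA(x)v(x)+o(h_n).$$
Put $\tilde x_n=x_n-h_nv(x)$. Taylor expansion at $x_n$ gives $u(\tilde x_n)=o(h_n)$ and
$$\nabla u(\tilde x_n)=\nabla u(x_n)+h_nA(x)v(x)+o(h_n)=o(h_n).$$
Since $w\in\mathcal I_t$, it follows that $w(\tilde x_n)=o(h_n)$. Finally,
$$w(x_n)=w(\tilde x_n)+h_n\nabla w(x)\cdot v(x)+o(h_n),$$
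which proves (6.4).

Now fix a sequence $h_n\downarrow0$. By (6.4) and compactness, $w/h_n$ is bounded on $Z_{t+h_n}$, uniformly in $n$. Let $\Gamma_n$ be the image of $\mu_{t+h_n}$ under $x\mapsto(x,w(x)/h_n)$. These measures have bounded mass and are supported in a common compact set. Every weak limit point has first marginal $\mu_t$. By (6.4), it is concentrated on the graph of $\nabla w\cdot v$ over $Z_t$. Since $w=0$ on $Z_t$, we conclude that
$$\langle w,\dot z_t\rangle=\lim_n\int\frac{w}{h_n}\,d\mu_{t+h_n}=\int\nabla w\cdot v\,d\mu_t.$$
This is (4.1). Taking $w=\dot u$ gives (4.2).

**(C) The liminf estimate.** Let $D_\lambda(\psi)$ be the expression under the limit in (4.3), and let $D(\psi)$ be the right-hand side. Suppose $\psi>0$. Take a smooth function $\phi(t,x)$ with $0\le\phi\le\psi\rho_0$, and a smooth vector field $b(t,x)$.

We use $(\dot u^\lambda+b\cdot\nabla u^\lambda)^2\ge0$ and then integrate by parts in $x$:
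$$\begin{aligned}
D_\lambda(\psi)&\ge\frac1\lambda\iint\phi\,|\dot u^\lambda|^2e^{u^\lambda/\lambda}\,dx\,dt\\
&\ge-\iint\phi\,(2\dot u^\lambda+b\cdot\nabla u^\lambda)\,b\cdot\nabla e^{u^\lambda/\lambda}\,dx\,dt\\
&=\iint\operatorname{div}\!\big(\phi\,(2\dot u^\lambda+b\cdot\nabla u^\lambda)\,b\big)\,\rho_0^{-1}\,d\mu^\lambda_t\,dt.
\end{aligned}$$
By Proposition 3.1, $u^\lambda\to u$ in $C([0,T];C^2)$, $\mu_t^\lambda\rightharpoonup\mu_t$ for each $t$, and $\dot u^\lambda\rightharpoonup\dot u$ in $L^2(0,T;\mathcal H)$. To treat the term containing $\dot u^\lambda$, consider the functionals
$$w\mapsto\int\operatorname{div}(\phi_t\,w\,b_t)\,\rho_0^{-1}\,d\mu_t^\lambda.$$
They are uniformly bounded. For each $t$ they converge in the norm of $\mathcal H^*$, because $\mathcal H$ embeds compactly in $C^1$. They therefore converge strongly in $L^2(0,T;\mathcal H^*)$, and we may pass to the limit in the last integral.

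On $Z_t$, the function $2\dot u+b\cdot\nabla u$ vanishes, and its gradient is $2Av-Ab$. Letting $\phi\to\psi\rho_0$ uniformly, we obtain
$$\liminf_{\lambda\to0}D_\lambda(\psi)\ge\iint\psi\,(2b\cdot Av-b\cdot Ab)\,d\mu_t\,dt.$$
Both $A$ and $Av=\nabla\dot u$ are essentially bounded. By density, the inequality extends to all $b\in L^2(d\mu_t\,dt)$. Take $b=v\mathbf 1_{\{|v|\le M\}}$ and let $M\to\infty$. This gives
$$\liminf_{\lambda\to0}D_\lambda(\psi)\ge D(\psi).\tag{6.5}$$

**(D) Conclusion.** By (1.2), (3.2) and (4.2),
$$\int_0^T\|\dot z^\lambda\|^2dt+D_\lambda(1)=F(\mu_0)-F(\mu_T^\lambda)\ \longrightarrow\ \int_0^T\|\dot z\|^2dt+D(1).$$
Each term on the left satisfies the corresponding liminf inequality: the first because $\dot z^\lambda\rightharpoonup\dot z$, and the second by (6.5). Hence each converges. In particular, $\dot z^\lambda\to\dot z$ strongly.

For $0<\psi<1$, apply (6.5) to both $\psi$ and $1-\psi$ to get $D_\lambda(\psi)\to D(\psi)$. The general case follows by linearity. ∎

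### Proof of Proposition 5.1

Let $V=1-\cos x_1$. Since $1-\cos ja\le j^2(1-\cos a)$,
$$0\le\kappa_0-\bar k(a)\le\kappa_2(1-\cos a).\tag{6.6}$$

*The limit curve.* We have $\mathcal K\mu_0-tV=k_0-t+R_t\cos(x_1-\theta_t)$. Subtracting $\mathcal K(m_t\delta_{\theta_t}\otimes dx')=m_t\bar k(x_1-\theta_t)$ leaves
$$-R_t\big(1-\cos(x_1-\theta_t)\big)+m_t\big(\kappa_0-\bar k(x_1-\theta_t)\big).$$
This function vanishes at $x_1=\theta_t$. By (6.6), it is nonpositive when $R_t>\kappa_2m_t$. Uniqueness in (2.1) now identifies $\mu_t$.

Next, $F(\mu_t)=m_t(1-t/R_t)$, $\dot m_t=-(1-t/R_t)/\kappa_0$ and $\dot\theta_t=-\beta/R_t^2$. Differentiation gives
$$-\frac{d}{dt}F(\mu_t)=\kappa_0\dot m_t^2+m_tR_t\dot\theta_t^2,\qquad\|\dot z_t\|^2=\kappa_0\dot m_t^2+\kappa_2m_t^2\dot\theta_t^2.$$
Their difference is $\mathcal D_t$. The asymptotics follow from $m_t\to k_0/\kappa_0$ and $1-t/R_t\sim\beta^2/(2t^2)$.

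*The MMD flow.* Put $\zeta_t=\mathcal K\nu_t$. By uniqueness, $\nu_t$ is invariant under translations in $x'$. By (2.2), $\frac{d}{dt}\frac12\|\zeta_t\|^2=-F(\nu_t)\le0$. The mass of $\nu_t$ is therefore at most $M=k_0^{-1/2}\|\mathcal K\mu_0\|$.

The function $\tau\mapsto\langle n_t,\zeta_\tau\rangle$ is maximal at $\tau=t$. Hence $\langle n_t,\dot\zeta_t\rangle=0$ and $\frac{d}{dt}F(\nu_t)=-\|\dot\zeta_t\|^2$ for a.e. $t$.

Let $\zeta_t^*=\nu_t(\mathbb T^d)\,\mathcal K(\delta_0\otimes dx')$. Then $\langle V,\zeta^*_t\rangle=0$ and $\langle n_t,\zeta^*_t\rangle\le0$, so
$$F(\nu_t)\le\langle V+n_t,\zeta_t-\zeta_t^*\rangle\le\|\dot\zeta_t\|\,\|\zeta_t-\zeta_t^*\|.$$
By (6.6) and the Cauchy-Schwarz inequality,
$$\|\zeta_t-\zeta_t^*\|\le\int\sqrt{2(\kappa_0-\bar k(x_1))}\,d\nu_t\le\sqrt{2\kappa_2MF(\nu_t)}.$$
Thus $F(\nu_t)\le2\kappa_2M\|\dot\zeta_t\|^2$. Since $F(\mu_0)=1$, we get $F(\nu_t)\le e^{-t/(2\kappa_2M)}$. ∎

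### Proof of Lemma 5.4

Assume $\|w\|_{H^s}=1$. Write $w=\sum_{j\ge0}w_j$, where $w_0$ contains the frequencies $|n|\le1$ and $w_j$ contains those with $2^{j-1}<|n|\le2^j$. The numbers $c_j=2^{js}\|w_j\|_{L^2}$ satisfy $\sum_jc_j^2\le C$. Put $f=\sum_{j\le J}w_j$.

**(A) Reduction to one variable.** For a function $g$, let $g^*(x)=\sup_{|y-x|\le\varepsilon}|g(y)|$. If $g$ is a trigonometric polynomial of degree at most $N$, with $N\ge1$, the Sobolev inequality on balls of radius $1/N$ gives
$$g^*(x)^2\le CN^d\int_{B(x,\varepsilon+1/N)}\sum_{l=0}^dN^{-2l}|\nabla^lg|^2.$$
Integrating in $x$ yields $\|g^*\|_{L^2}\le C(1+N\varepsilon)^{d/2}\|g\|_{L^2}$. Since $d/2<s<2$, the function $Q=\varepsilon^2(\nabla^2f)^*+(w-f)^*$ satisfies
$$\|Q\|_{L^2}\le C\varepsilon^2\sum_{j\le J}2^{(2-s)j}c_j+C\sum_{j>J}2^{(j-J)d/2}2^{-js}c_j\le C\varepsilon^s.$$

On $Z^\varepsilon$, Taylor's formula gives $|f|\le\varepsilon|\nabla f|+Q$. Also $|w|\le|f|+Q$. Put $\delta=2\sqrt d\,\varepsilon$. At each point of $Z^\varepsilon$, either $|f|\le2Q$, or the point belongs to
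$$\Omega_i=\{|f|\le\delta|\partial_if|\}$$
for some $i$. It remains to bound $\|f\|_{L^2(\Omega_i)}$.

**(B) The estimate on a circle.** Restrict all functions to a coordinate circle $\ell$ in direction $i$. If $f$ is constant on $\ell$, then $\int_{\ell\cap\Omega_i}f^2=0$. Otherwise the zeros of $f'$ cut $\ell$ into finitely many arcs $I$, on each of which $f$ is monotone. With $M_I=\max_I|f'|$, a change of variables gives
$$\int_{I\cap\Omega_i}f^2\le\delta\int_{I\cap\{|f|\le\delta M_I\}}|f|\,|f'|\le\delta^3M_I^2.$$
We can write $M_I=|f'(b_I)-f'(a_I)|$, where $a_I$ is the left endpoint of $I$ and $b_I\in I$. The arcs $[a_I,b_I]$ have disjoint interiors.

For all $a<b$, all $N>0$ and all smooth $g$,
$$|g(b)-g(a)|^2\le C\int_a^b\big(Ng^2+N^{-1}|g'|^2\big).$$
If $b-a\le1/N$, this follows from Cauchy-Schwarz. Otherwise it follows from $\max g^2\le(b-a)^{-1}\int g^2+2\int|gg'|$. Apply it with $g=w_j'$ and $N=2^j$, and use the triangle inequality in $\ell^2$:
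$$\Big(\sum_IM_I^2\Big)^{1/2}\le C\sum_{j\le J}2^{3j/2}\|w_j\|_{L^2(\ell)}.$$
Now integrate over the remaining coordinates and use Minkowski's inequality. Since $s\le3/2$,
$$\|f\|_{L^2(\Omega_i)}\le C\varepsilon^{3/2}\sum_{j\le J}2^{(3/2-s)j}c_j\le C\varepsilon^s\sum_{j\le J}c_j\le C\varepsilon^s\sqrt J.\qquad\blacksquare$$

### Proof of Theorem 5.3

If $s>3/2$, then $\kappa_2<\infty$, and Proposition 5.1 gives a positive defect.

Let $s\le3/2$, and let $t$ be regular. Here $\mathcal H=H^s$ with equivalent norms, so $\Lambda(g)=\langle g,\dot z_t\rangle$ defines a distribution $\Lambda\in H^{-s}$. It is supported in $Z_t$. Indeed, if the support of $g$ is disjoint from $Z_t$, then $u_{t+h}<0$ on that support for small $h$, and so $\int g\,d\mu_{t+h}=0$.

Let $\eta$ be an even smooth mollifier supported in the unit ball. Let $\Lambda_J$ be the mollification of $\Lambda$ at scale $2^{-J}$, and put $a_J=2^{-Js}\|\Lambda_J\|_{L^2}$. Since $\hat\eta$ decays rapidly,
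$$\sum_{J\ge1}a_J^2=\sum_n|\hat\Lambda_n|^2\sum_{J\ge1}2^{-2Js}|\hat\eta(2^{-J}n)|^2\le C\|\Lambda\|_{H^{-s}}^2<\infty.$$
Hence $\liminf_J\sqrt J\,a_J=0$.

By (3.3), $\Lambda_J$ is supported within distance $2^{-J}$ of the zero set of $\dot u_t$. Lemma 5.4 gives
$$|\mathcal D_t|=\lim_J\Big|\int\Lambda_J\,\dot u_t\,dx\Big|\le C\|\dot u_t\|\,\liminf_J\sqrt J\,a_J=0.\qquad\blacksquare$$

## 7 Discussion

A small Fisher-Rao term changes the MMD distance only slightly, but its effect on the dynamics need not vanish with $\lambda$. For analytic kernels, what remains of its dissipation is exactly a transport cost. The metric in this cost depends on the past, and in Proposition 5.1 it grows linearly in time.

The results have two limitations. First, we work on the torus with energies that are smooth in the kernel mean embedding, which excludes entropies. Second, for Matérn kernels with $s>3/2$, we prove that a defect occurs, but we do not prove formula (4.2) for all solutions. Our proof of that formula uses analyticity through Lemma 4.2.

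## Appendix A. Other related works

**MMD geometry.** The flow (1.1) and the use of the Rayleigh principle in this setting come from [21]. Gladin et al. [7] build transport into the MMD geometry by inf-convolution. In Corollary 4.3, a transport cost instead arises from pure reaction and is added to the MMD cost. Mielke, Montefusco and Peletier [15] study oscillatory gradient systems in which the limit of the dissipation structure is also delicate.

**Mirror flows.** Equation (6.1) is a mirror flow. Its limit is a continuous-time version of dual averaging [17], which Mertikopoulos and Sandholm [14] compare with projection dynamics on a simplex. Berthier and Pillaud-Vivien [2] obtain complementarity systems as singular limits of mirror flows. Proposition 3.1 uses standard arguments of this kind. The finite-dimensional antecedent of Theorem 3.2 is Cottle's characterization of monotone solutions of parametric complementarity problems [5].

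**Adaptive dynamics.** The logarithmic transform, and the equation $Av=\nabla\dot u$ for a moving maximum, appear in [6]. Lorz, Mirrahimi and Perthame [13] justify that equation under concavity assumptions that produce a single nondegenerate maximum. Theorem 4.1 concerns a different evolution, allows arbitrary contact sets, and identifies the limit of the dissipation. Step (C) of its proof is a Cramér-Rao argument.

**Curvature of cones.** The defect $\langle\dot u,\dot z\rangle$ is a curvature term of the cone $\mathcal K\mathcal M^+$. Such terms vanish for polyhedric sets [16, 9] and are known in semi-infinite optimization [10]. Wachsmuth and Walter [20] compute the second subderivative of the Radon norm without assuming a finite contact set. Their result is static and uses duality with $C^1$, whereas our rate $\dot z_t$ is only known to act on $\mathcal H$.

**Tools.** Lemma 4.2 is modelled on Teissier's idealistic Bertini theorem [19], which concerns families that are analytic in the parameter. The duality argument for Theorem 5.3 is the Beurling-Pollard method of spectral synthesis [8]; see [1] for synthesis in Sobolev spaces. Step (B) of Lemma 5.4 is a form of Peetre's embedding of $B^{1/2}_{2,1}$ into functions of bounded $2$-variation [11]. The exponent $3/2$ also governs the boundedness of $w\mapsto|w|$ on $H^s$ [3]. That boundedness fails at the endpoint, which Theorem 5.3 includes.

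## References

1. D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.
2. R. Berthier and L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.
3. G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.
4. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
5. R. W. Cottle. Monotone solutions of the parametric linear complementarity problem. *Math. Program.* 3, 1972.
6. O. Diekmann, P.-E. Jabin, S. Mischler and B. Perthame. The dynamics of adaptation: an illuminating example and a Hamilton-Jacobi approach. *Theor. Popul. Biol.* 67, 2005.
7. E. Gladin, P. Dvurechensky, A. Mielke and J.-J. Zhu. Interaction-force transport gradient flows. *NeurIPS*, 2024.
8. C. C. Graham and O. C. McGehee. *Essays in Commutative Harmonic Analysis*. Springer, 1979.
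9. A. Haraux. How to differentiate the projection on a convex set in Hilbert space. *J. Math. Soc. Japan* 29, 1977.
10. H. Kawasaki. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Program.* 41, 1988.
11. J. Peetre. *New Thoughts on Besov Spaces*. Duke University, 1976.
12. S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
13. A. Lorz, S. Mirrahimi and B. Perthame. Dirac mass dynamics in multidimensional nonlocal parabolic equations. *Comm. Partial Differential Equations* 36, 2011.
14. P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Math. Oper. Res.* 41, 2016.
15. A. Mielke, A. Montefusco and M. A. Peletier. Exploring families of energy-dissipation landscapes via tilting: three types of EDP convergence. *Contin. Mech. Thermodyn.* 33, 2021.
16. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22, 1976.
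17. Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.
18. M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.
19. B. Teissier. The hunting of invariants in the geometry of discriminants. In *Real and Complex Singularities, Oslo 1976*, 1977.
20. G. Wachsmuth and D. Walter. No-gap second-order conditions for minimization problems in spaces of measures. arXiv:2403.12001, 2024.
21. J.-J. Zhu and A. Mielke. Kernel approximation of Fisher-Rao gradient flows. arXiv:2410.20622, 2024.
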